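# A one-step Lyapunov proof of the secure estimation bounds for Lur'e-type systems with nonuniformly sampled measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gootzen and Chong (2026) bound the error of a sampled-data multi-observer for Lur'e-type systems in terms of the initial error, the disturbances and the sampling error. Their proof uses an impulsive model, a three-term Lyapunov functional and three matrix inequalities. We obtain the same bound from one quadratic function, by substituting one vector into the first inequality. Only a restriction of that inequality is needed. This matters because the printed inequalities have no solution, whereas we solve the restricted one by hand for their benchmark grid. We also prove their bound for the selected estimate when a fixed minority of the sensors is attacked and all observers start from the same estimate. As in the original statements, both bounds treat the sampling error as an input. It can be removed under an explicit limit on the inter-sample times.

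## 1. Introduction

A state estimator is secure if an adversary who rewrites some of the measurements cannot enlarge its guaranteed error. This property is needed whenever measurements cross an exposed network, for instance between the customers of a distribution grid and a monitoring center.

For continuously available measurements, Chong et al. (2015) obtain security for linear plants by running a bank of observers and selecting the most consistent estimate. Chong et al. (2020) extend this to Lur'e-type plants with the circle criterion observers of Arcak and Kokotović (2001).

Sampled measurements without attacks have been treated in two ways that concern us. Naghshtabrizi et al. (2008) and Raff et al. (2008) use Lyapunov functionals that depend on the time since the last sample. Karafyllis and Kravaris (2009) and Postoyan and Nešić (2012) regard sampling as a perturbation of a robust continuous-time observer.

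Gootzen and Chong (2026), cited below as [GC], handle attacks and sampling together by the first route. Their main result, Theorem 4, is an input-to-state stability (ISS) bound for the whole bank. Their Theorem 5, whose proof is sketched, passes it to the selected estimate. We know of no other proof of these results.

In this paper we take the second route. The first matrix inequality of [GC] has one block for the current error and one for the held error. Putting the current error in *both* blocks gives a continuous-time circle criterion, and the ISS bound follows directly. The impulsive model, the jump analysis, two terms of the functional, six slack matrices, the integral inequality and the convexity argument all drop out, together with the other two matrix inequalities.

The tools are not new. The quadratic function is the first term of the functional in [GC]. The dissipation estimate and the selection argument follow Proposition 1 and Theorem 2 of Chong et al. (2020). We write out every step, so no result of these papers is assumed.

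Our contributions are:

- a short proof of [GC, Theorem 4] from a weaker hypothesis, with constants that do not depend on the sampling times;
- a complete proof of [GC, Theorem 5] for a commonly initialized bank, and a version without the sampling error for sufficiently fast sampling;
- an explicit solution of the weaker hypothesis for the benchmark of [GC], whose own hypothesis is infeasible as printed.

## 2. Notation

We write $[k]=\{1,\dots,k\}$, $(v,w)$ for a stacked column vector, $\mathbb I$ for an identity matrix and $\otimes$ for the Kronecker product. The symbol $|\cdot|$ denotes the Euclidean norm, the induced matrix norm or the cardinality of a set. We set $\|f\|_{[s,t]}=\sup_{\tau\in[s,t]}|f(\tau)|$ and $\operatorname{He}(X)=X+X^T$. A $\star$ marks a block determined by symmetry. For an index set $S$, $C_S$ and $y_S$ consist of the rows of $C$ and $y$ indexed by $S$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

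## 3. Problem statement

The plant is

$$
\dot x=Ax+B\phi(m),\qquad m=Cx+u+d,\qquad y=m+a+\eta, \tag{1}
$$

with all signals in $\mathbb R^{N_c}$. The input $u$ is known. The disturbance $d$, the noise $\eta$ and the attack $a$ are unknown. As usual, $u$ and $d$ are measurable and locally bounded.

**Assumption 1.** We have $\phi(m)=(\phi_1(m_1),\dots,\phi_{N_c}(m_{N_c}))$, and every difference quotient of $\phi_i$ lies in $[0,\zeta_i]$, where $\zeta_i>0$.

**Assumption 2.** Outside a fixed set of at most $N_a$ attacked sensors, $a_i\equiv0$. Moreover, $2N_a<N_c$.

**Assumption 3.** The output is received at times $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $t_{k+1}-t_k\le\bar T$.

We need no lower bound on the inter-sample times. For any signal $f$, its held version is $f_h(t):=f(t_k)$ for $t\in[t_k,t_{k+1})$. The goal is an estimate $\hat x$ whose error $\tilde x=x-\hat x$ has a bound that does not involve the values of $a$.

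## 4. Secure state estimator design

We recall the estimator of [GC] and then analyze it. Theorems 4 and 5 carry the same numbers as their counterparts there.

### 4.1 Multi-observer

There is one *super-observer* for each set of $N_c-N_a$ sensors and one *sub-observer* for each set of $N_c-2N_a$ sensors. Denote these families of sets by $\bar{\mathcal O}$ and $\underline{\mathcal O}$, their disjoint union by $\mathcal O$, and its size by $N_{\mathcal O}$. The observer $S\in\mathcal O$, with gains $K^S$ and $L^S$, is

$$
\begin{aligned}
\dot{\hat x}^S&=A\hat x^S+B\phi(\hat m^S)+L^S(C_S\hat x^S+u_S-y_S)_h,\\
\hat m^S&=C\hat x^S+u+K^S(C_S\hat x^S+u_S-y_S)_h .
\end{aligned}\tag{2}
$$

Since $\phi$ is globally Lipschitz and $t_k\to\infty$, the solutions of (1) and (2) exist for all $t\ge0$ and are locally absolutely continuous. Differential relations below hold almost everywhere.

### 4.2 State estimate selection procedure

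Each super-observer is compared with the sub-observers whose sensors it contains, and the one with the smallest discrepancy is selected:

$$
\pi^S=\max_{J\in\underline{\mathcal O},\ J\subseteq S}|\hat x^S-\hat x^J|,\qquad
\sigma(t)\in\operatorname*{arg\,min}_{S\in\bar{\mathcal O}}\pi^S(t),\qquad
\hat x(t)=\hat x^{\sigma(t)}(t). \tag{3}
$$

Ties are broken arbitrarily.

### 4.3 Convergence analysis

Let $\tilde x^S=x-\hat x^S$ and $w=d+a+\eta$. The held innovation in (2) equals $-(C_S\tilde x^S_h+w_{S,h})$. By Assumption 1,

$$
\phi(m)-\phi(\hat m^S)=E^S(t)(m-\hat m^S)
$$

for a diagonal matrix $E^S(t)$ with $0\le E^S_{ii}(t)\le\zeta_i$. With $G^S:=L^S+BE^SK^S$, subtracting (2) from (1) gives

$$
\dot{\tilde x}^S=(A+BE^SC)\tilde x^S+G^S(C_S\tilde x^S_h+w_{S,h})+BE^Sd. \tag{4}
$$

Define the sampling error $\delta^S:=\tilde x^S-\tilde x^S_h$, and collect all inputs in

$$
r^S:=-G^SC_S\delta^S+BE^Sd+G^Sw_{S,h}.
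$$

The matrices $E^S$ range over a compact set. Hence there is $g>0$, depending only on the system matrices, the gains and the $\zeta_i$, such that

$$
|r^S|\le g\,|(\delta^S,d,w_{S,h})|,\qquad S\in\mathcal O. \tag{5}
$$

Stack $\tilde x^S,\delta^S,r^S$ over $S\in\mathcal O$ into $\tilde z,\delta,r$. Let $\mathbf A,\mathbf B,\mathbf C,\mathbf C^*,\mathbf K,\mathbf L,\mathbf E,\bar{\mathbf E}$ be block diagonal, with respective $S$-blocks $A,B,C,C_S,K^S,L^S,E^S$ and $\operatorname{diag}(\zeta_1,\dots,\zeta_{N_c})$. Substituting $\tilde x^S_h=\tilde x^S-\delta^S$ in (4) yields

$$
\dot{\tilde z}=(\mathbf A+\mathbf L\mathbf C^*)\tilde z+\mathbf B\mathbf E\mathbf C\tilde z+\mathbf B\mathbf E\mathbf K\mathbf C^*\tilde z+r. \tag{6}
$$

**Theorem 4.** *Let (1) and (2) satisfy Assumptions 1 and 3. Suppose that a matrix $P=P^T>0$, a diagonal matrix $U>0$ and scalars $\nu,\mu>0$ satisfy*

$$
M:=\begin{bmatrix}
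\operatorname{He}\big(P(\mathbf A+\mathbf L\mathbf C^*)\big)+\nu\mathbb I&\star&\star&\star\\
\mathbf B^TP+U\mathbf C&-2U\bar{\mathbf E}^{-1}&\star&\star\\
\mathbf B^TP+U\mathbf K\mathbf C^*&0&-2U\bar{\mathbf E}^{-1}&\star\\
P&0&0&-\mu\mathbb I
\end{bmatrix}\le0. \tag{7}
$$

*This condition is implied by the hypotheses of [GC, Theorem 4]. Put*

$$
\alpha=\frac{\nu}{\lambda_{\max}(P)},\qquad
c=\sqrt{\frac{2\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad
\ell=c\sqrt{\frac{\mu}{\nu}},
$$

*and let $\beta_z(s,t)=cse^{-\alpha t/2}$ and $\gamma_z(s)=\ell g\sqrt{N_{\mathcal O}}\,s$. Then, for all initial conditions and all $t\ge0$,*

$$
|\tilde z(t)|\le\max\big\{\beta_z(|\tilde z(0)|,t),\ \gamma_z(\|(\delta,d,w_h)\|_{[0,t]})\big\}. \tag{8}
$$

*In addition, each observer $S\in\mathcal O$ satisfies*

$$
|\tilde x^S(t)|\le\max\big\{\beta_z(|\tilde x^S(0)|,t),\ \ell g\,\|(\delta^S,d,w_{S,h})\|_{[0,t]}\big\}. \tag{9}
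$$

**Proof.** See Appendix A.

Inequality (8) is the conclusion of [GC, Theorem 4]. Its right-hand side contains the attack, so the selection step uses (9) instead. Let $\mathcal O_0\subseteq\mathcal O$ consist of the observers that use no attacked sensor.

**Theorem 5.** *Let (1)–(3) satisfy Assumptions 1–3, and suppose that (7) holds. Then, for all initial conditions and all $t\ge0$,*

$$
|\tilde x(t)|\le3\max_{S\in\mathcal O_0}\max\big\{\beta_z(|\tilde x^S(0)|,t),\ \sqrt3\,\ell g\,\|(\delta^S,d,\eta_h)\|_{[0,t]}\big\}. \tag{10}
$$

*In particular, if every observer starts at $\hat x(0)$, then*

$$
|\tilde x(t)|\le\max\big\{3\beta_z(|\tilde x(0)|,t),\ 3\sqrt3\,\ell g\,\|(\delta,d,\eta_h)\|_{[0,t]}\big\}. \tag{11}
$$

**Proof.** Fix $t$ and let $R=\max_{S\in\mathcal O_0}|\tilde x^S(t)|$. By Assumption 2, some super-observer $I$ is attack-free. So are its sub-observers, which gives $\pi^I\le2R$. The selected set $\sigma$ has at least $N_c-2N_a$ unattacked sensors, so it contains an attack-free $J\in\underline{\mathcal O}$. Therefore

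$$
|\tilde x(t)|\le|x-\hat x^J|+|\hat x^J-\hat x^\sigma|\le R+\pi^\sigma\le R+\pi^I\le3R. \tag{12}
$$

For $S\in\mathcal O_0$ we have $|w_S(t_k)|^2\le2|d(t_k)|^2+2|\eta(t_k)|^2$, and hence

$$
\|(\delta^S,d,w_{S,h})\|_{[0,t]}^2\le3\|(\delta^S,d,\eta_h)\|_{[0,t]}^2 .
$$

Bounding $R$ by (9) proves (10), and $|\delta^S|\le|\delta|$ gives (11). ∎

Inequality (11) is the conclusion of [GC, Theorem 5]. The bound (10) is sharper, because it omits the sampling errors of the attacked observers, which the attacker can influence.

**Remark 6 (initialization).** The bank in [GC] is described by a single initial estimate $\hat x(0)$, which we read as the initial state of every observer. With independent initial states, (7) implies no bound of the form (11).

To see this, take $N_c=3$, $N_a=1$ and $A=-\operatorname{diag}(1,2,1)$. Let $B$, $C$, the gains, $x(0)$ and all inputs vanish. Then (7) holds with $P=U=\mathbb I$ and $\nu=\mu=1$. Start the sub-observers at $(1,0,0)$, one super-observer at $0$, and the other two at $(1,1+\epsilon,0)$, where $\epsilon>0$. The discrepancies are $e^{-t}$ for the first super-observer and $(1+\epsilon)e^{-2t}$ for the others. Thus $\tilde x(0)=0$ and $\|\delta\|_{[0,\epsilon]}=O(\epsilon)$, but $|\tilde x(\epsilon)|\ge e^{-\epsilon}$.

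Neither proof uses $\bar T$, because both theorems admit $\delta$ as an input. The next result is a supplement that eliminates $\delta$. Let $b_0$ and $b_1$ be the maxima of $|A+BE^SC|$ and $|G^SC_S|$ over all $S$ and all admissible $E^S$.

**Proposition 7.** *In the setting of Theorem 5, let every observer start at $\hat x(0)$, and suppose that*

$$
\theta:=\bar T\,\ell\,b_1(b_0+b_1)<1 .
$$

*Then there are $c_1,c_2,c_3>0$ such that, for all initial conditions, all inputs and all sampling sequences satisfying Assumption 3,*

$$
|\tilde x(t)|\le\max\big\{c_1e^{-c_2t}|\tilde x(0)|,\ c_3\|(d,\eta_h)\|_{[0,t]}\big\},\qquad t\ge0 .
$$

**Proof.** See Appendix B.

This bound also meets the definition of security in [GC, Section 3], where $\delta$ stands for the different signal $y-y_h$.

**Remark 8 (the printed hypotheses).** The first inequality of [GC], reproduced in (A.1), requires a matrix with the positive diagonal block $U\bar{\mathbf E}^{-1}$ to be negative semidefinite. The other two require matrices with zero diagonal blocks to be negative definite. Read literally, the hypotheses of [GC, Theorem 4] are therefore never met. Our proofs make no use of this, and they cover two natural corrections.

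- Suppose the sign of the last diagonal block in (A.1) is reversed. The derivation of (7) is unchanged. The zero second diagonal block then forces $\mathbf L\mathbf C^*=\mathbf K\mathbf C^*=0$. Hence $b_1=0$, and Proposition 7 applies for every $\bar T$.
- Suppose the separate conditions are replaced by their sum, which is $Q_1-Q_2+\bar Q(\tau)\le0$ in the notation of [GC, Appendix A]. On vectors whose first two blocks agree, the forms $Q_5,Q_6,Q_7$ vanish, while $Q_3,Q_4,\mathcal G$ are nonnegative. Dropping these terms and setting the sixth block to zero again gives (7).

## 5. Case study: A power distribution network

We show that (7) is feasible, with nonzero gains, for the grid studied in [GC].

### 5.1 Model of the network

The state lists the reactive powers generated by $N_c=5$ inverters. The model has the form (1) with $\zeta_i=1$, $A=-D$ and $B=D$, where $D>0$ is diagonal, and

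$$
C=-2\sum_{l=1}^5X_lv_lv_l^T-2\operatorname{diag}(X_1',\dots,X_5').
$$

Here $v_l$ has ones in positions $l,\dots,5$ and zeros elsewhere. The reactances from [GC, Table 1] are

$$
\begin{aligned}
X&=(0.04711,\ 0.02356,\ 0.04711,\ 0.07067,\ 0.02356),\\
X'&=(0.02157,\ 0.09707,\ 0.02157,\ 0.02157,\ 0.02157).
\end{aligned}
$$

The matrix $C$ is symmetric and negative definite, and its largest absolute row sum is $1.31518$. Hence $|\mathbb I+C|\le1$ and $|C_S|^2\le|C|^2<2$ for every $S$.

### 5.2 An explicit solution of the matrix inequality

For any $k_1\in[0,1]$ and $k_2\ge0$, choose

$$
K^S=-k_1C_S^T,\quad L^S=-k_2DC_S^T,\quad P=\mathbb I\otimes D^{-1},\quad U=\mathbb I,\quad \nu=\tfrac12,\quad \mu=2|D^{-1}|^2 .
$$

By a Schur complement, (7) holds if, for every $S$,

$$
-2\mathbb I-2k_2C_S^TC_S+\nu\mathbb I+\tfrac12(\mathbb I+C)^2+\tfrac12(\mathbb I-k_1C_S^TC_S)^2+\mu^{-1}D^{-2}\le0 .
$$

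Each of the last four terms is at most $\frac12\mathbb I$, so the inequality is satisfied. Theorems 4 and 5 thus apply to this grid with up to two attacked sensors.

## 6. Conclusion

When the sampling error is admitted as an input, the ISS bound of [GC] follows from a continuous-time circle criterion contained in their first matrix inequality. The same calculation bounds each observer separately, which is what the selection argument requires. A limit on the inter-sample times is used only to remove the sampling error from the bound. We have not tried to optimize that limit.

## Appendix A. Proof of Theorem 4

*The hypotheses of [GC] imply (7).* They provide $P_1=P_1^T>0$, a diagonal $U>0$ and $\nu,\mu_d,\mu_w>0$ satisfying inequality (10) of that paper:

$$
\begin{bmatrix}
\operatorname{He}(P_1\mathbf A)+\nu\mathbb I&\star&\star&\star&\star&\star&\star\\
(P_1\mathbf L\mathbf C^*)^T&0&\star&\star&\star&\star&\star\\
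\mathbf B^TP_1+U\mathbf C&0&-2U\bar{\mathbf E}^{-1}&\star&\star&\star&\star\\
\mathbf B^TP_1+U\mathbf K\mathbf C^*&0&0&-2U\bar{\mathbf E}^{-1}&\star&\star&\star\\
P_1&0&0&0&-\mu_d\mathbb I&\star&\star\\
P_1&0&0&0&0&-\mu_w\mathbb I&\star\\
0&-U\mathbf K\mathbf C^*&0&0&0&0&U\bar{\mathbf E}^{-1}
\end{bmatrix}\le0. \tag{A.1}
$$

With $P=P_1$ and $\mu=\mu_d$, the quadratic form of this matrix at $(z,z,p,q,v,0,0)$ equals that of $M$ at $(z,p,q,v)$. Hence $M\le0$. From here on we use only (7).

*Condition (7) implies the bounds.* Let $(z,v)$ be either $(\tilde z,r)$, or the pair obtained from it by setting to zero all blocks except those of one observer $S$. All matrices in (6) are block diagonal, so in both cases

$$
\dot z=(\mathbf A+\mathbf L\mathbf C^*)z+\mathbf Bp+\mathbf Bq+v,\qquad p:=\mathbf E\mathbf Cz,\quad q:=\mathbf E\mathbf K\mathbf C^*z .
$$

Let $V=z^TPz$. Evaluating $M\le0$ at $(z,p,q,v)$ gives

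$$
\dot V+\nu|z|^2-\mu|v|^2+2p^TU(\mathbf Cz-\bar{\mathbf E}^{-1}p)+2q^TU(\mathbf K\mathbf C^*z-\bar{\mathbf E}^{-1}q)\le0 .
$$

Each of the last two terms has the form $2\sum_iU_{ii}\mathbf E_{ii}(1-\mathbf E_{ii}/\bar{\mathbf E}_{ii})\xi_i^2$, with $\xi=\mathbf Cz$ or $\xi=\mathbf K\mathbf C^*z$. Both are nonnegative, since $0\le\mathbf E_{ii}\le\bar{\mathbf E}_{ii}$. Therefore

$$
\dot V\le-\alpha V+\mu|v|^2. \tag{A.2}
$$

The function $V$ is locally absolutely continuous, also across sampling times. Integrating gives $V(t)\le e^{-\alpha t}V(0)+(\mu/\alpha)\|v\|_{[0,t]}^2$. Dividing by $\lambda_{\min}(P)$ and bounding the sum by twice its larger term, we get

$$
|z(t)|\le\max\big\{ce^{-\alpha t/2}|z(0)|,\ \ell\|v\|_{[0,t]}\big\}.
$$

For a single observer, this and (5) give (9). For the whole bank, summing the squares of (5) gives $|r|\le g\sqrt{N_{\mathcal O}}\,|(\delta,d,w_h)|$, and (8) follows. ∎

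## Appendix B. Proof of Proposition 7

The argument is a version of the inequality of Halanay (1966). Fix $S\in\mathcal O_0$ and $t\ge0$, and let $V$ be the function of Appendix A for the single observer $S$. Put $F=\|BE^Sd+G^Sw_{S,h}\|_{[0,t]}$. Since $S$ is attack-free, $F$ is at most a constant multiple of $\|(d,\eta_h)\|_{[0,t]}$.

For $s\in[t_k,t_{k+1})$ with $s\le t$, integrating (4) from $t_k$ gives

$$
|\delta^S(s)|\le\bar T\big((b_0+b_1)\|\tilde x^S\|_{[t_k,s]}+F\big).
$$

Also $|r^S|\le b_1|\delta^S|+F$. Insert these bounds in (A.2), and use $(\xi_1+\xi_2)^2\le2\xi_1^2+2\xi_2^2$ and $\ell^2=2\mu/(\alpha\lambda_{\min}(P))$. The result is

$$
\dot V(s)\le-\alpha V(s)+\alpha\theta^2\max_{[t_k,s]}V+2\mu(1+\bar Tb_1)^2F^2 .
$$

Set

$$
V_*=\frac{2\mu(1+\bar Tb_1)^2F^2}{\alpha(1-\theta^2)},\qquad Y=V-V_* .
$$

Then $\dot Y(s)\le-\alpha Y(s)+\alpha\theta^2\max_{[t_k,s]}Y$. Because $\theta<1$, we can fix $\rho\in(0,\alpha)$ so small that

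$$
\chi:=\frac{\alpha\theta^2e^{\rho\bar T}}{\alpha-\rho}<1 .
$$

Let $W=\max_{s\in[0,t]}e^{\rho s}\max\{Y(s),0\}$, which is finite. Since $\max_{[t_k,s]}Y\le We^{-\rho(s-\bar T)}$, integration gives

$$
Y(s)\le e^{-\alpha s}V(0)+\chi We^{-\rho s},\qquad s\in[0,t].
$$

Thus $W\le V(0)+\chi W$, and consequently

$$
V(t)\le\frac{e^{-\rho t}}{1-\chi}V(0)+V_* .
$$

This bounds $|\tilde x^S(t)|$ in the required form, with $c_2=\rho/2$, for every $S\in\mathcal O_0$. Inequality (12) transfers the bound to $\tilde x$. ∎
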